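\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\draro}{\stackrel{\mathcal D}{\Rightarrow}}
\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{On the Limit Law of Weighted Sign Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
The weighted sign covariance matrix of Majumdar and Chatterjee is a tool for robust principal component analysis. We give a short, self-contained proof of their main theorem, that its sample eigenvectors and eigenvalues are asymptotically normal and independent when the center is estimated. A scaling argument replaces the term-by-term expansion ordinarily used for the estimated center, and no derivative has to be computed. The proof needs an inverse moment of order one, against order four in the original statement and order $3/2$ in earlier work on unweighted signs. The theorem concerns population weights. We show that a companion statement for empirical weights is false as stated.

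\section{Introduction}
\label{Sec:Intro}

The \textit{spatial sign} of $y\in\BR^p$ is $S(y)=y/|y|$ if $y\neq0$, with $S(0)=0$. Write $\BS(y)=S(y)S(y)^T$. Suppose $X,X_1,\ldots,X_n$ are independent and identically distributed (i.i.d.) according to an elliptical law $\BF$ with center $\mu$ and scatter matrix $\Sigma$. \citet{MC}, hereafter MC, multiply the sign of each centered observation by a weight $W(X,\BF)$, typically derived from a data depth. This leads to the \textit{weighted sign covariance matrix} and its sample version,
\begin{equation}\label{eq:def}
\tilde\Sigma=\BE\bigl[W^2(X,\BF)\,\BS(X-\mu)\bigr],\qquad
\hat\Sigma_n=\frac1n\sum_{m=1}^n W^2(X_m,\BF)\,\BS(X_m-\hat\mu_n),
\end{equation}
where $\hat\mu_n$ estimates $\mu$. This matrix is the primary proposal of MC, and their theory for it culminates in their Theorem~3.4, the joint limit law of the eigenvectors and eigenvalues of $\hat\Sigma_n$. That is the main theorem reproved here, together with their Theorem~3.1, which says that $\tilde\Sigma$ and $\Sigma$ share eigenvectors. All references to MC are to the 2019 arXiv version.

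The difficulty lies in the estimated center, because $\BS$ is discontinuous at the origin. The sketched proof of MC's Lemma~3.2 does not work out the corresponding term. The closest complete argument we know is that of \citet{DVT} for unweighted signs. They expand the centering error into ten sums, and control seven of these by Marcinkiewicz's strong law under $\BE|X-\mu|^{-3/2}<\infty$. The Hilbert space extension of \citet{BRS} uses the same moment. To pass from the matrix to its spectrum, MC then assemble a $p^2\times p^2$ covariance matrix from Kronecker products and commutation matrices, following \citet{MT}, and invoke a theorem from \citet{TKO}.

In this paper we use the identity $\BS(cy)=\BS(y)$, valid for all real $c\ne0$. Positive $c$ reduces the Taylor remainder to a bound on the unit sphere, and $c=-1$ shows that the linear term has mean zero. The centering error then consists of two sums, which vanish by the ordinary law of large numbers and by dominated convergence. After that, both spectral limits can be read from one equation. No result on sign covariance matrices or on the asymptotics of eigenvectors is assumed.

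The ingredients have precedents. Reflecting a coordinate is the standard device for the population matrix, and MC use it, following \citet{TKO}. Preservation of the order of the eigenvalues is known for unweighted signs and for Euclidean radial weights \citep{Gervini,RR}. Remainder bounds like \eqref{eq:scale} below, for the norm and for $S$, are familiar from the theory of the spatial median \citep{Arcones,MNO}. The principle that an estimated parameter is harmless when a mean derivative vanishes appears in \citet{Randles}, and linearizing the eigenvalue equation is classical \citep{Anderson}. Our contribution is the short route through these ideas, and the weaker hypotheses that it permits.

Section~\ref{Sec:Main} contains the whole proof. In Section~\ref{Sec:Weights}, which that proof does not use, we explain why $W(\cdot,\BF)$ cannot be replaced by its empirical version. Section~\ref{Sec:Conclusion} concludes.

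Throughout, $p$ is fixed and vectors are columns. We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the operator norm of a derivative. The symbols $\BE$, $\BV$ and $\draro$ denote expectation, covariance and convergence in distribution, and $\BI$ is the identity matrix. The constant $C$ depends only on $p$ and may change between occurrences.

\section{Principal components from weighted signs}
\label{Sec:Main}

Let $\Sigma=\Gamma\Lambda\Gamma^T$, where $\Gamma$ is orthogonal with columns $\gamma_1,\ldots,\gamma_p$, and $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\cdots\ge\lambda_p>0$. As in MC,
\[
X=\mu+\Gamma\Lambda^{1/2}Z,\qquad Z=RU,
\]
where $U$ is uniform on the unit sphere, $R>0$ is independent of $U$, and the weight $W=W(X,\BF)$ is a function of $R$ with $0<\BE W^2<\infty$. Every affine invariant weight is a function of $R$. We put $W_m=W(X_m,\BF)$.

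Replacing $X_m$ and $\hat\mu_n$ by $\Gamma^T(X_m-\mu)$ and $\Gamma^T(\hat\mu_n-\mu)$, while keeping the weights, sends each matrix $A$ in \eqref{eq:def} to $\Gamma^TA\Gamma$. \textit{In all proofs we therefore take $\mu=0$ and $\Gamma=\BI$.} The weighted sign $\tilde X=WS(X)$ then has coordinates
\[
\tilde X_i=W\lambda_i^{1/2}U_i\,(U^T\Lambda U)^{-1/2}.
\]
Negating $U_i$ preserves the law of $(R,U)$ and negates $\tilde X_i$ alone. Hence \textit{an integrable monomial in $\tilde X_1,\ldots,\tilde X_p$ has mean zero if one of its exponents is odd}. We call this the parity rule.

\subsection{The population matrix}

\begin{Theorem}\label{Thm:Pop}
We have $\tilde\Sigma=\Gamma\tilde\Lambda\Gamma^T$, where $\tilde\Lambda$ is diagonal with entries
\[
\tilde\lambda_i=\BE W^2\cdot\BE\frac{\lambda_iU_i^2}{U^T\Lambda U}.
\]
Moreover, $\tilde\lambda_i-\tilde\lambda_j$ has the sign of $\lambda_i-\lambda_j$, so $\tilde\Sigma$ and $\Sigma$ have the same eigenspaces in the same order.
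\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:Pop}]
The matrix $\BE\tilde X\tilde X^T$ is diagonal by the parity rule, and its entries factor because $W$ and $U$ are independent. Exchanging $U_i$ and $U_j$ in the formula for $\tilde\lambda_j$ gives, with $T=\sum_{k\ne i,j}\lambda_kU_k^2$,
\[
\frac{\tilde\lambda_i-\tilde\lambda_j}{\BE W^2}
=\BE\left[\frac{\lambda_iU_i^2}{\lambda_iU_i^2+\lambda_jU_j^2+T}
-\frac{\lambda_jU_i^2}{\lambda_jU_i^2+\lambda_iU_j^2+T}\right].
\]
Since $a/(a+b)$ increases in $a>0$ and decreases in $b>0$, the integrand almost surely has the sign of $\lambda_i-\lambda_j$.
\end{proof}

\subsection{The sample matrix with an estimated center}

We work under the following conditions:
\begin{description}
\item[(D1)] \textit{Size of the weights:} $\BE W^4<\infty$.
\item[(D2)] \textit{Mass near the center:} $\BE\bigl[W^2|X-\mu|^{-1}\bigr]<\infty$.
\item[(D3)] \textit{Rate of the location estimator:} $\hat\mu_n-\mu=O_P(n^{-1/2})$.
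\end{description}
The hypotheses of MC include bounded weights, $\BE|X-\mu|^{-4}<\infty$ and $\BE|\hat\mu_n-\mu|^4=O(n^{-2})$, and so they imply (D1)--(D3). Their inverse moment is infinite for Gaussian data with $p\le4$, whereas (D2) holds for bounded weights and bounded densities whenever $p\ge2$.

\begin{Lemma}\label{Lem:Center}
Under \textup{(D2)} and \textup{(D3)},
\[
\hat\Sigma_n=\frac1n\sum_{m=1}^nW_m^2\,\BS(X_m-\mu)+o_P(n^{-1/2}).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{Lem:Center}]
The map $\BS$ is bounded by one and smooth away from the origin. Differentiating $\BS(cy)=\BS(y)$ gives $\BS'(cy)=c^{-1}\BS'(y)$ for $c\neq0$. Thus $\BS'$ is odd and $|\BS'(y)|\le C/|y|$. Further, for all $y\ne0$ and all $t$,
\begin{equation}\label{eq:scale}
\bigl|\BS(y-t)-\BS(y)+\BS'(y)t\bigr|\le C\,\frac{|t|}{|y|}\min\Bigl(1,\frac{|t|}{|y|}\Bigr).
\end{equation}
Indeed, neither side changes when $y$ and $t$ are rescaled together, so we may take $|y|=1$. For $|t|\le1/2$ the bound is Taylor's theorem, as $\BS''$ is bounded on $\{1/2\le|x|\le3/2\}$. For $|t|>1/2$ the left side is at most $2+C|t|\le(4+C)|t|$, and the minimum is at least $1/2$.

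Apply \eqref{eq:scale} with $y=X_m$ and $t=\hat\mu_n$. On the event $|\hat\mu_n|\le n^{-1/4}$, whose probability tends to one, the error in the lemma has norm at most
\[
|\hat\mu_n|\left\{\Bigl|\frac1n\sum_{m=1}^nW_m^2\,\BS'(X_m)\Bigr|
+\frac Cn\sum_{m=1}^n\frac{W_m^2}{|X_m|}\min\Bigl(1,\frac{n^{-1/4}}{|X_m|}\Bigr)\right\}.
\]
The variable $W^2\BS'(X)$ is integrable by (D2) and odd in $U$, so the first term in braces is $o_P(1)$ by the law of large numbers. The second is nonnegative, and its expectation tends to zero by (D2) and dominated convergence. Condition (D3) finishes the proof.
\end{proof}

All the limiting covariances can be expressed through the $\tilde\lambda_i$ and the numbers
\begin{equation}\label{eq:v}
v_{ij}=\BE\bigl[W^4\,\BS_{ij}(\Lambda^{1/2}Z)^2\bigr]
=\BE W^4\cdot\BE\frac{\lambda_i\lambda_jU_i^2U_j^2}{(U^T\Lambda U)^2}.
\end{equation}

\begin{Theorem}\label{Thm:CLT}
Under \textup{(D1)--(D3)}, $n^{1/2}\ve(\hat\Sigma_n-\tilde\Sigma)\draro N\bigl(0,\BV[W^2\ve\BS(X-\mu)]\bigr)$. Explicitly,
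\[
H_n=n^{1/2}\,\Gamma^T(\hat\Sigma_n-\tilde\Sigma)\Gamma\draro H,
\]
where $H$ is a symmetric, centered Gaussian matrix. The entries $H_{ij}$, $i<j$, have variances $v_{ij}$ and are independent of each other and of the diagonal. For all $i,j$ we have $\BE H_{ii}H_{jj}=v_{ij}-\tilde\lambda_i\tilde\lambda_j$.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:CLT}]
Lemma~\ref{Lem:Center} and the i.i.d.\ central limit theorem give a Gaussian limit with the covariances of $\tilde X\tilde X^T$. By the parity rule, for $i\ne j$ the product $\tilde X_i\tilde X_j$ is centered, and is uncorrelated with $\tilde X_k\tilde X_l$ unless $\{k,l\}=\{i,j\}$. The remaining covariances follow from $\BE\tilde X_i^2\tilde X_j^2=v_{ij}$ and $\BE\tilde X_i^2=\tilde\lambda_i$.
\end{proof}

\subsection{Eigenvectors and eigenvalues}

We can now prove the main theorem. Write $\hat\Sigma_n=\hat\Gamma\hat\Lambda\hat\Gamma^T$, with eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ and orthonormal eigenvectors $\hat\gamma_i$ whose signs are chosen so that $\gamma_i^T\hat\gamma_i\ge0$.

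\begin{Theorem}\label{Thm:Main}
Assume \textup{(D1)--(D3)} and $\tilde\lambda_1>\cdots>\tilde\lambda_p$. Then $G_n=n^{1/2}(\hat\Gamma-\Gamma)$ and $L_n=n^{1/2}(\hat\lambda_i-\tilde\lambda_i)_{i\le p}$ converge jointly in distribution to a centered Gaussian matrix $G=(g_1,\ldots,g_p)$ and an independent centered Gaussian vector $L=(l_1,\ldots,l_p)^T$, with
\begin{align}
\BE\,g_ig_i^T&=\sum_{k\ne i}\frac{v_{ik}}{(\tilde\lambda_i-\tilde\lambda_k)^2}\,\gamma_k\gamma_k^T,\label{eq:gii}\\
\BE\,g_ig_j^T&=-\frac{v_{ij}}{(\tilde\lambda_i-\tilde\lambda_j)^2}\,\gamma_j\gamma_i^T\qquad(i\ne j),\label{eq:gij}\\
\BE\,l_il_j&=v_{ij}-\tilde\lambda_i\tilde\lambda_j\qquad(\text{all }i,j).\label{eq:lij}
\end{align}
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Since $\hat\Sigma_n=\tilde\Lambda+n^{-1/2}H_n$, the $(k,i)$ entry of $\hat\Sigma_n\hat\Gamma=\hat\Gamma\hat\Lambda$ reads
\begin{equation}\label{eq:eigen}
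n^{1/2}(\hat\lambda_i-\tilde\lambda_k)\,\hat\Gamma_{ki}=(H_n\hat\Gamma)_{ki}.
\end{equation}
The right side is $O_P(1)$, and $\hat\lambda_i\to\tilde\lambda_i$ in probability by continuity of the ordered eigenvalues. Hence $\hat\Gamma_{ki}=O_P(n^{-1/2})$ for $k\ne i$, and
\[
0\le1-\hat\Gamma_{ii}\le1-\hat\Gamma_{ii}^2=\sum_{k\ne i}\hat\Gamma_{ki}^2=O_P(n^{-1}).
\]
So the diagonal of $G_n$ is $o_P(1)$, and the right side of \eqref{eq:eigen} is $(H_n)_{ki}+o_P(1)$. By Slutsky's lemma, the cases $k=i$ and $k\ne i$ of \eqref{eq:eigen} give joint convergence to
\[
l_i=H_{ii},\qquad g_i=\sum_{k\ne i}\frac{H_{ki}}{\tilde\lambda_i-\tilde\lambda_k}\,\gamma_k .
\]
Here $L$ is the diagonal of $H$, while $G$ involves only the other entries, and the only variable shared by $g_i$ and $g_j$, $i\neq j$, is $H_{ij}=H_{ji}$. The independence and \eqref{eq:gii}--\eqref{eq:lij} now follow from Theorem~\ref{Thm:CLT}.
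\end{proof}

\paragraph{Remark.} Theorem~\ref{Thm:Main} is MC's Theorem~3.4 under weaker hypotheses. Independence is meant in the limit, as in their proof. Their statement prints $\gamma_i\gamma_j^T$ in \eqref{eq:gij}, while their supplement obtains $\gamma_j\gamma_i^T$. The latter order is the correct one, since $\gamma_i^Tg_i=0$.

\section{Population weights and empirical weights}
\label{Sec:Weights}

The factorizations in Theorem~\ref{Thm:Pop} and \eqref{eq:v} show how the weight enters \eqref{eq:gii} and \eqref{eq:gij}.

\begin{Corollary}\label{Cor:ARE}
Under the conditions of Theorem~\ref{Thm:Main} and $\BE|X-\mu|^{-1}<\infty$, the covariance of $\ve G$ is $\BE W^4/(\BE W^2)^2\ge1$ times its value for the constant weight.
\end{Corollary}

Population weights therefore cannot improve on the asymptotic efficiency of unweighted sign eigenvectors. In practice one computes the weights from the empirical law $\BF_n$, and uses
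\[
\check\Sigma_n=\frac1n\sum_{m=1}^nW^2(X_m,\BF_n)\,\BS(X_m-\hat\mu_n).
\]
MC state their Theorem~3.4 for $\hat\Sigma_n$, but derive it from their Theorem~3.3. With its normalization read as $n^{-1/2}$, the latter asserts that $\check\Sigma_n$ has the limit in Theorem~\ref{Thm:CLT}. Besides the two moment conditions quoted earlier, it assumes:
\begin{description}
\item[(B1)] $W$ is bounded;
\item[(B2)] $\sup_x|W(x,\BF_n)-W(x,\BF)|\to0$ almost surely;
\item[(B3)] $\sup_x|W(x,\mathbb H)-W(x,(1-\epsilon)\mathbb H+\epsilon\delta_x)|\le\epsilon$ for each law $\mathbb H$ in the domain of $W$ and all small $\epsilon>0$, where $\delta_x$ is the point mass at $x$.
\end{description}
That assertion fails for one of MC's own examples, the Mahalanobis weight. For a law $\mathbb H$ with mean $a$ and nonsingular covariance $A$, this is
\[
W(x,\mathbb H)=\frac{q}{1+q},\qquad q=(x-a)^TA^{-1}(x-a).
\]
Put $h(q)=q^2/(1+q)^2$, and define the positive constants
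\[
\kappa=\BE\bigl[R^2h'(R^2)\bigr],\qquad
b_{ij}=\BE\frac{(\lambda_i\lambda_j)^{1/2}U_i^2U_j^2}{U^T\Lambda U}.
\]

\begin{Proposition}\label{Prop:Weights}
Let $\BF=N(\mu,\Sigma)$ with $p\ge2$, and assume \textup{(D3)}. The Mahalanobis weight satisfies \textup{(B1)--(B3)}, and for $i\ne j$,
\[
n^{1/2}\,\gamma_i^T(\check\Sigma_n-\tilde\Sigma)\gamma_j\draro
N\bigl(0,\;v_{ij}-4\kappa b_{ij}^2(\kappa+p\,\BE W^2)\bigr).
\]
\end{Proposition}

The proof is in the supplementary material below. When $p\ge5$ and $\hat\mu_n$ is the sample mean, every hypothesis of MC's Theorem~3.3 holds, yet the variance is strictly smaller than the asserted $v_{ij}$. In this example, then, estimating the weights helps. First-order effects of estimated weights are known for other reweighted scatter estimators \citep{Lopuhaa,ZC}.

\section{Conclusions}
\label{Sec:Conclusion}

The limit law of weighted sign principal components follows from the parity rule, the scaling bound \eqref{eq:scale} and the identity \eqref{eq:eigen}. The proof of Lemma~\ref{Lem:Center} uses ellipticity only to obtain $\BE[W^2\BS'(X-\mu)]=0$. With $W\equiv1$, it therefore also proves the central limit theorem of \citet{DVT} for every centrally symmetric law, with the inverse moment lowered from order $3/2$ to order one. For empirical weights an additional first-order term can appear, and we have computed it only in the case of Proposition~\ref{Prop:Weights}.

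\appendix
\section*{Supplementary material}
\section{The Mahalanobis weight}

\begin{proof}[Proof of Proposition~\ref{Prop:Weights}]
Condition (B1) is clear. With $y=x-a$, the law $(1-\epsilon)\mathbb H+\epsilon\delta_x$ has mean $a+\epsilon y$ and covariance $(1-\epsilon)(A+\epsilon yy^T)$. The contamination therefore changes $q$ to $(1-\epsilon)q/(1+\epsilon q)$, and $W$ to $(1-\epsilon)W$. This gives (B3).

Let $Z_m=\Lambda^{-1/2}X_m$, with sample mean $\bar Z$, and let $\Delta=n^{-1}\sum_mZ_mZ_m^T-\BI$. Both $\bar Z$ and $\Delta$ are $O_P(n^{-1/2})$ and tend to zero almost surely. For $n>p$, the squared empirical Mahalanobis distance of $x=\Lambda^{1/2}z$ is
\begin{align}
q_n(z)&=(z-\bar Z)^T(\BI+\Delta-\bar Z\bar Z^T)^{-1}(z-\bar Z)\notag\\
&=|z|^2-2\bar Z^Tz-z^T\Delta z+O_P(n^{-1})(1+|z|^2),\label{eq:q}
\end{align}
uniformly in $z$. By the first line, $\eta_n=\sup_z\bigl|q_n(z)-|z|^2\bigr|/(1+|z|^2)$ is also $O_P(n^{-1/2})$ and tends to zero almost surely. Then (B2) follows from
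\[
|W(x,\BF_n)-W(x,\BF)|=\frac{\bigl|q_n(z)-|z|^2\bigr|}{(1+q_n(z))(1+|z|^2)}\le\eta_n .
\]

Put $D_m=h(q_n(Z_m))-h(|Z_m|^2)$, so that $|D_m|\le2\eta_n$. From \eqref{eq:scale} and the bound on $\BS'$ we have $|\BS(y-t)-\BS(y)|\le C|t|/|y|$. Since $\BE|X|^{-1}<\infty$,
\[
\check\Sigma_n-\hat\Sigma_n=\frac1n\sum_mD_m\BS(X_m-\hat\mu_n)=\frac1n\sum_mD_m\BS(X_m)+O_P(n^{-1}).
\]
The functions $h'$ and $h''$ are bounded on $[0,\infty)$, so \eqref{eq:q} gives, uniformly in $m$,
\[
D_m=-h'(|Z_m|^2)\bigl(2\bar Z^TZ_m+Z_m^T\Delta Z_m\bigr)+O_P(n^{-1})(1+|Z_m|^2)^2 .
\]
Fix $i\ne j$. Reflecting coordinates of $U$ shows that $\BE[h'(R^2)RU_k\BS_{ij}(X)]=0$ for every $k$, and that $\BE[h'(R^2)R^2U_kU_l\BS_{ij}(X)]$ vanishes unless $\{k,l\}=\{i,j\}$, when it equals $\kappa b_{ij}$. By the law of large numbers,
\[
(\check\Sigma_n-\hat\Sigma_n)_{ij}=-2\kappa b_{ij}\Delta_{ij}+o_P(n^{-1/2}).
\]
Together with Lemma~\ref{Lem:Center}, this shows that $(\check\Sigma_n)_{ij}$ is, up to $o_P(n^{-1/2})$, the average of $n$ independent copies of the centered variable
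\[
h(R^2)\,\BS_{ij}(X)-2\kappa b_{ij}R^2U_iU_j .
\]
As $RU_i$ and $RU_j$ are independent standard normal variables, its variance is
\[
v_{ij}-4\kappa b_{ij}^2\,\BE[R^2h(R^2)]+4\kappa^2b_{ij}^2 .
\]
Integration by parts against the $\chi^2_p$ density gives $\BE[R^2h(R^2)]=p\,\BE W^2+2\kappa$. The central limit theorem completes the proof.
\end{proof}

\end{document}
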